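# Global Stability of Small-Ripple Buck Converters Under V² Constant On-Time Control Requires Twice the Period-Doubling Ramp

Claude

*Autonomous unpublished manuscript*

SUMMARY

The ramp of a buck converter under ripple-based (V²) constant on-time control is usually chosen from the period-doubling boundary, which is a small-signal result. The corresponding large-signal boundaries are determined here for the switched converter of any order, in continuous conduction and with a minimum off-time. The results hold for sufficiently small ripple and for loops satisfying a Popov inequality, which covers every strictly passive linear load.

Suppose that the on-time is at most the minimum off-time plus four times the ESR time constant of the output capacitor. Then the converter settles from *every* initial state if the ramp exceeds *twice* the period-doubling ramp. Below twice that ramp it has periodic pulse bursts, so the factor two is sharp. If the switching period is also at least three times the shortest possible cycle, the period-doubling ramp itself is the boundary for settling from *almost every* initial state. An example with two stable orbits shows that the restriction on the on-time cannot simply be removed.

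**KEY WORDS:** DC-DC power conversion, constant on-time control, global stability, pulse bursting

## 1 Introduction

Constant on-time control (COTC) with the output voltage as the feedback signal, called V-COTC in [1], is designed from small-signal conditions. Let $d$ be the on-time, $L$ the inductance, $C_o$ the output capacitance, and $R_c$ its equivalent series resistance (ESR). Without a ramp, the rule for avoiding the period-doubling bifurcation (PDB) is $R_cC_o>d/2$ [2, 3]. With a ramp of slope $m_a$, the rule is [1, 3]

$$m_a>\frac{v_o}{2LC_o}\Big(\frac d2-R_cC_o\Big).\tag{1}$$

In [1], (1) is obtained as the small-ripple form of an exact condition that is valid in any dimension.

These conditions concern small disturbances. After start-up or a large load step, the modulator saturates and fires bursts of pulses, and the cycle-to-cycle map can be discontinuous. Linearization does not tell whether the converter then returns to normal operation.

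Earlier work does not settle this question. The onset of pulse bursting is studied in [4, 5], and the onset of saturation after a load step in [6]. A sufficient large-signal condition is proved in [7] for current-mode COTC, using an approximate sampled model with a bounded off-time. Matrix inequalities that certify global stability of a given relay oscillator are derived in [8]. No sharp global condition for V-COTC appears to be known.

In this paper, two sharp conditions are derived in the small-ripple regime, under the restrictions stated in Theorem 1. Global stability requires the right side of (1) to be doubled, whereas (1) itself gives stability from almost every initial state. Between the two boundaries lies a sequence of further boundaries, one for each burst length.

Several tools are classical, namely the Lur'e–Popov function, zero dynamics and time-scale separation [9]. Fast switching in relay loops of relative degree two is analyzed in [10]. It is also known that a locally stable sampled double integrator can have periodic solutions under saturation [11]. The main new step is an energy function that may rise during one cycle but always falls over a block of at most three cycles.

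The model is given in Section 2 and the boundary conditions in Section 3. Section 4 derives the sampled-data dynamics and the burst orbits. Section 5 contains the energy analysis. Global and almost global stability are proved in Sections 6 and 7, and Section 8 concludes.

## 2 Operation of the Converter and the Small-Ripple Regime

Let $q\in\{0,1\}$ be the switch state. Let $D$ be the duty cycle at which the averaged comparator input vanishes, and place the origin at that averaged operating point. In continuous conduction,

$$\dot x=Ax+B(q-D),\qquad y=Cx,\qquad x\in\mathbf R^N,\tag{2}$$

where $B$ includes the source voltage $v_s$.

Let $d_{\rm off}\ge0$ be the minimum off-time, let $\ell=d+d_{\rm off}$, and let $m_a\ge0$. Cycle $n$ starts at $t_n$ with $q=1$ for a time $d$. Then $q=0$ until $t_{n+1}$, the first instant $t\ge t_n+\ell$ at which

$$y(t)\le m_a(t-t_n).\tag{3}$$

A cycle is *saturated* if it lasts $\ell$, and *free* otherwise. A *run* is a maximal string of consecutive saturated cycles. A run of length $k-1$ produces a burst of $k$ pulses.

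The converter is *globally stable* if the map $x(t_n)\mapsto x(t_{n+1})$ has an exponentially stable fixed point that attracts every initial state. It is *almost globally stable* if such a fixed point attracts all initial states outside a set of Lebesgue measure zero.

Let $\tau=CB/CAB$, and define the normalized period, ESR deficit and ramp by

$$T_*=\frac{d}{D\ell},\qquad \eta=\frac{d/2-\tau}{\ell},\qquad \kappa=\frac{m_a}{D\ell\,CAB}.\tag{4}$$

The general form of (1) is [1, Eq. 26]

$$m_a>m_{\rm PD}:=\frac D2\Big(\frac d2CAB-CB\Big).$$

Thus $m_a>m_{\rm PD}$ means $\kappa>\eta/2$, and $m_a>2m_{\rm PD}$ means $\kappa>\eta$.

Call $(A,B,C,D,T_*,\eta,\kappa)$ the *data* of a converter. Fix *nominal data*, with matrices $A_0,B_0,C_0$ and $G_0(s)=C_0(sI-A_0)^{-1}B_0$, subject to two hypotheses.

**(H1)** $A_0$ is Hurwitz, $C_0B_0=0$, and for some $\alpha,c>0$,

$$\mathbf{Re}[(i\omega+\alpha)G_0(i\omega)]\ge\frac{c}{1+\omega^2}\quad\text{for all real }\omega.$$

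**(H2)** $D>0$, $\ 1<T_*\le1/D$, $\ \kappa\ge0$ and $\eta<1/2$.

A statement holds *for small ripple* if there is $\epsilon_0>0$ such that it holds for every converter with $\ell<\epsilon_0$ whose data are within $\epsilon_0$ of the nominal data. The initial state is not restricted. This formalizes the assumption behind (1), that the switching period is short compared with the time constants of the power stage. No explicit value of $\epsilon_0$ is given.

## 3 Large-Signal Boundary Conditions

**Theorem 1** *Let the nominal data satisfy (H1) and (H2). The following statements, whose inequalities refer to the nominal data, hold for small ripple.*

*(i) If $\eta\le1/4$ and $\kappa>\eta$, the converter is globally stable.*

*(ii) If $\eta\le1/4$, $\kappa>\eta/2$ and $T_*\ge3$, the converter is almost globally stable.*

*(iii) If $\kappa<(1-1/k)\eta$ for a given integer $k\ge2$, the converter has a periodic orbit consisting of bursts of $k$ pulses. Hence it is not globally stable if $\kappa<\eta$.*

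*(iv) If $\kappa<\eta/2$, the converter has no stable period-one orbit.*

Part (iv) is the known PDB condition and is included to complete the picture. The theorem is proved in Sections 4 to 7.

**Application to V-COTC with a passive load.** Let the comparator input be $v_o+R_ii_L-v_c$, where $R_i\ge0$ allows the inductor current to be added as in [1, Section 4.3]. Let the load have a proper, stable, minimally realized admittance $Y_L(s)$ of any order, with $\inf_\omega\mathbf{Re}\,Y_L(i\omega)>0$.

**Corollary 1** *Fix $L$, $C_o$, $v_s$, $v_c$ and the load. Suppose that $0<v_c/v_s<d/\ell$ and*

$$d\le d_{\rm off}+4(R_c+R_i)C_o.$$

*Multiply $d,d_{\rm off},R_c,R_i,m_a$ by a sufficiently small common factor. Then the converter is globally stable if*

$$m_a>\frac{v_c}{LC_o}\Big(\frac d2-(R_c+R_i)C_o\Big),\tag{5}$$

*and it is not globally stable if the strict inequality is reversed. It is almost globally stable if $m_a$ exceeds half the right side of (5) and $v_c/v_s\le d/(3\ell)$.*

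*Proof:* In the limit, $R_c=R_i=0$ and $G_0=v_s/Q$, where $Q(s)=1+s^2LC_o+sLY_L(s)$. By strict passivity, $Q$ has no zero in the closed right half-plane, so $A_0$ is Hurwitz. Also,

$$\mathbf{Re}[(i\omega+\alpha)G_0]=\frac{v_s}{|Q|^2}\Big[\alpha+\omega^2L(\mathbf{Re}\,Y_L-\alpha C_o)-\alpha\omega L\,\mathbf{Im}\,Y_L\Big].$$

Since $|\mathbf{Im}\,Y_L(i\omega)/\omega|$ is bounded, (H1) holds for small $\alpha>0$.

To leading order, $CB=v_s(R_c+R_i)/L$, $CAB=v_s/(LC_o)$ and $D=v_c/v_s$. Substitute these in (4) and apply Theorem 1. □

In particular, the rule $R_cC_o>d/2$ gives global stability for small ripple, with or without a ramp.

## 4 Exact Sampled-Data Dynamics

Constants in $O(\cdot)$, and positive constants $c$, depend only on the nominal data. The symbol $o(1)$ refers to the limit in which $\ell\to0$ and the data tend to the nominal data. It is uniform over the solutions and cycles under consideration, and $o(a)$ means $o(1)\,a$. Write $a^\pm=\max(\pm a,0)$ and

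$$\mu=T_*-1>0,\qquad \theta=\eta-\kappa.$$

### 4.1 Large-Signal Analysis

By (H1), the function $(s+\alpha)G_0(s)=(C_0A_0+\alpha C_0)(sI-A_0)^{-1}B_0$ is strictly positive real. The Meyer–Kalman–Yakubovich lemma [12, Section 3.5] then gives $P=P^{\top}>0$ such that

$$PA_0+A_0^{\top}P<0,\qquad PB_0=(C_0A_0+\alpha C_0)^{\top}.\tag{6}$$

Hence $C_0A_0B_0=B_0^{\top}PB_0>0$. Taking $\omega=0$ and $\omega\to\infty$ in (H1) gives $G_0(0)>0$ and $C_0A_0^2B_0<0$.

**Lemma 1** *There is $\delta=o(1)$ such that every solution eventually satisfies $\|x(t)\|\le\delta$.*

*Proof:* With $q=0$, the signal $y$ tends to a value near $-DG_0(0)<0$, so every cycle ends. Since $A_0$ is Hurwitz, $\|x\|$ and the cycle lengths are eventually $O(1)$.

Suppose the lemma is false. Take a sequence of converters and solutions with $\|x\|\ge c$ at arbitrarily late times, and shift sufficiently late such times to $0$. Along a subsequence, $x$ converges locally uniformly on $\mathbf R$ and $q$ converges weak-* to some $\bar q$. The limit is a bounded solution of $\dot x=A_0x+B_0(\bar q-D)$ with $x(0)\ne0$.

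Since $m_a\to0$, no pulses start near a time at which the limit has $y>0$, and there $\bar q=0$. Near a time at which $y<0$, the cycles are saturated and $\bar q=DT_*$.

Let $\Psi(y)=Dy^++D\mu y^-$. Since $\dot y=0$ almost everywhere on $\{y=0\}$, one has $\dot\Psi=-(\bar q-D)\dot y$ almost everywhere. By (6) and $\dot y=C_0A_0x$, the function $W=x^{\top}Px/2+\Psi(y)$ satisfies

$$\dot W=x^{\top}PA_0x-\alpha\Psi(y)\le-cW.$$

As $W$ is bounded on $\mathbf R$, it vanishes. This contradicts $x(0)\neq0$. □

A solution with $\|x\|\le\delta$ at all times is called *small*. By Lemma 1, every solution is small after an initial segment is discarded.

### 4.2 Sampling at the Middle of the Pulse

From now on, time is measured in units of $\ell$. The on-time is $\bar d=DT_*$, and the cycle length is $T_n\ge1$.

Let $\bar C=C-\tau CA$, so that $\bar CB=0$. Let $g=\bar CAB=CAB+O(\ell)$ and $\gamma=-\bar CA^2B/g$. Both have positive limits. Define

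$$z=\frac{\bar Cx}{gD\ell^2},\qquad Y=\frac{y}{gD\ell^2},\qquad w=\frac{(\bar CA^2+\gamma\bar CA)x}{gD},\qquad \varepsilon=\gamma\ell.$$

With $\bar\tau=\tau/\ell=\bar d/2-\eta$, equation (2) gives exactly

$$\ddot z=\frac qD-1+w-\varepsilon\dot z,\qquad Y=z+\bar\tau\dot z+\frac{\bar\tau^2CA^2x}{gD}.\tag{7}$$

The scaled ramp slope is $\kappa\,CAB/g$. It has the same nominal value as $\kappa$ and is denoted by $\kappa$ below.

Because $(\bar CA^2+\gamma\bar CA)B=0$, the switch does not enter $\dot w$. Along small solutions, therefore,

$$w=o(1),\qquad \varepsilon\dot z=o(1),\qquad \dot w=o(\varepsilon).\tag{8}$$

Let $a_n=t_n+\bar d/2$ be the middle of pulse $n$. Integrating (7) over half a pulse gives

$$Y(t_n)=z(a_n)-\eta\dot z(a_n)+c_0+o(1),\qquad c_0=(1/D-1)(\bar d^2/8-\bar\tau\bar d/2).$$

On $[a_n,a_{n+1}]$, define the ripple $\chi$ by $\ddot\chi=q/D-T_*/T_n$ with $\chi(a_n)=\dot\chi(a_n)=0$. The right side has zero mean and is symmetric about the midpoint. So $\chi$ and $\dot\chi$ also vanish at $a_{n+1}$, and $|\dot\chi|\le T_*$. The ripple-free signal $p=z-\chi+c_0-\kappa T_*$ satisfies

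$$\ddot p=T_*/T_n-1+w-\varepsilon\dot z\quad\text{on }[a_n,a_{n+1}].\tag{9}$$

Statements about $p$ on cycle $n$ refer to this interval. Put

$$p_n=p(a_n),\qquad s_n=\dot p(a_n),\qquad u_n=T_n-T_*,\qquad r_n=T_n-1,\qquad b_n=\frac{p_{n+1}-p_n}{T_n}.$$

Then $Y(t_n)=p_n-\eta s_n+\kappa T_*+o(1)$.

**Lemma 2** *Along small solutions,*

$$s_n=b_n+u_n/2+o(T_n),\qquad s_{n+1}=b_n-u_n/2+o(T_n),\tag{10}$$

$$p_{n+1}-\eta s_{n+1}\le\kappa u_n+o(1).\tag{11}$$

*If cycle $n$ is free, then (11) is an equality, and*

$$Y(t_n+t)-\kappa t=(T_n-t)\big(t/2-\theta-b_n+o(T_n)\big)\quad(1\le t\le T_n),\tag{12}$$

$$b_n\le1/2-\theta+o(T_n).\tag{13}$$

*Proof:* Integrating (9) gives (10), and (3) gives (11).

In a free cycle, the left side of (12) vanishes at $t=T_n$. By (7), its slope there is $s_{n+1}-T_*/2+\theta+o(1)$. By (2), its second derivative is $-1+o(1)$. Together with (10), this gives (12). The left side is positive at $t=1$, which gives (13). □

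The *constant-slope model* is $\ddot z=q/D-1$, $Y=z+\bar\tau\dot z$, with the nominal data and the same switching rule. It satisfies Lemma 2 without error terms.

### 4.3 Small-Signal Analysis

Choose an $(N-2)\times N$ matrix $H$, continuous in the data, such that $HB=0$ and the rows of $\bar C,\bar CA,H$ form a basis. Then $Z=(z,\dot z)$ and $\psi=Hx$ are coordinates, and

$$\dot\psi=\ell(F\psi+F_1Z),\qquad F_1=O(\ell).$$

The limit $F_0$ of $F$ governs the motion on $\{C_0x=C_0A_0x=0\}$ under the input that keeps this subspace invariant. There $x^{\top}PB_0=0$, so $x^{\top}Px$ strictly decreases by (6). Hence $F_0$ is Hurwitz.

Call a periodic orbit of the constant-slope model *regular* if $Y(t_n+1)<\kappa$ in each saturated cycle and $\dot Y(t_{n+1}^-)<\kappa$ in each free cycle.

**Lemma 3** *Let a regular periodic orbit start at $Z_0$ and have the $2\times2$ monodromy matrix $\Phi_0$, with $\det(I-\Phi_0)\ne0$. For small ripple, the converter has a unique periodic orbit with the same pattern of cycles starting near $(Z_0,0)$.*

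*This orbit is unstable if $\Phi_0$ has an eigenvalue outside the unit circle. If both eigenvalues are inside, it is exponentially stable and attracts a neighborhood of $(Z_0,0)$ that is independent of the converter.*

*Proof:* In the coordinates $(Z,\psi)$, all coefficients converge. By regularity, the pattern is locally constant and the switching instants depend smoothly on the state and the coefficients. The return map is $(Z,\psi)\mapsto(\Pi,\psi+\ell\Gamma)$, where $\Gamma=\int(F\psi+F_1Z)\,dt$.

The pair $(\Pi,\Gamma)$ converges in $C^1$ on a fixed neighborhood. In the limit, $\Pi(\cdot,0)$ is the constant-slope map and $\Gamma=\mathcal TF_0\psi$, where $\mathcal T>0$ is the return time. So the limiting Jacobian of $(\Pi,\Gamma)$ at $(Z_0,0)$ is block triangular, with diagonal blocks $\Phi_0$ and $\mathcal TF_0$. The implicit function theorem solves $\Pi=Z$, $\Gamma=0$. Instability follows from continuity of the eigenvalues.

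In the stable case, choose a norm for $Z$ with $\|\Phi_0\|<1$ and a Euclidean norm for $\psi$ in which $F_0$ is strictly dissipative. For some $c>0$, near $(Z_0,0)$,

$$\|\Pi_Z\|\le1-2c,\qquad \|I+\ell\Gamma_\psi\|\le1-2c\ell.$$

Fix $K$ with $\|\Pi_\psi\|\le cK$. Then shrink the neighborhood and $\epsilon_0$ until $K\|\Gamma_Z\|\le c$. In the norm $\max(\|Z\|,K\|\psi\|)$, the return map has Lipschitz constant at most $1-c\ell$. □

### 4.4 Steady-State Analysis of Bursts

*Proof of Theorem 1(iii) and (iv):* Let $k\ge1$. In the constant-slope model, take $T_1=\dots=T_{k-1}=1$ and

$$T_k=1+k\mu,\qquad s_n=\Big(n-\frac{k+1}2\Big)\mu\quad(1\le n\le k),\qquad Y(t_1)=\kappa T_k.$$

These values close up under (10), with $b_k=0$. By (12) and $\theta<1/2$, cycle $k$ is free and ends transversally. For $2\le n\le k$,

$$Y(t_n)-\kappa=\mu\Big[k\kappa-(n-1)\Big(\frac{k-n}2+\eta\Big)\Big].$$

The subtracted term is concave in $n$. Since $\eta<1/2$, its minimum is $(k-1)\eta$, attained at $n=k$. So the orbit exists and is regular if $k=1$, or if $k\kappa<(k-1)\eta$.

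Let $\beta=T_k/2-\theta$. Perturbations at the start of a burst evolve by

$$\beta\hat T=\hat Y+kT_*\hat s,\qquad \hat s'=\hat s-\hat T,\qquad \hat Y'=\kappa\hat T.$$

The characteristic polynomial is

$$\beta\lambda^2+(kT_*-\beta-\kappa)\lambda+\kappa.\tag{14}$$

Its value at $1$ is $kT_*>0$, so Lemma 3 proves (iii).

The value of (14) at $-1$ is $4\kappa-2\eta-(k-1)$, and $0\le\kappa<\beta$. Hence the orbit with $k=1$ is stable for $\kappa>\eta/2$ and unstable for $\kappa<\eta/2$. Any period-one orbit is a small solution, and by (10) and (11) it has $u_n,s_n,p_n=o(1)$. It is therefore the orbit just found, which proves (iv). □

By (14), the burst orbits with $k\ge2$ are unstable. Solutions that start close enough to one of them still keep bursting for as long as desired, so the worst-case recovery time is unbounded.

**Example 1.** (*Bursts in a design with a 20% margin.*) Let $d=d_{\rm off}$, $R_c=R_i=0$ and $D=1/8$. Then $\eta=1/4$ and $T_*=4$. Take $m_a=1.2\,m_{\rm PD}$, so $\kappa=0.15$.

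For $k=1$, the roots of (14) are about $-0.94$ and $-0.08$, so the design passes the small-signal test. Since $\kappa<2\eta/3$, there is also a three-pulse orbit, with limiting cycle lengths $1,1,10$. For small ripple, this converter is almost globally stable but not globally stable. □

**Example 2.** (*A restriction on $\eta$ is needed.*) Let $\kappa=4/5$, and divide $p,s,u$ by $\mu$ in the constant-slope model. For a fixed pattern of cycles, the equations extend smoothly to $\mu=0$, $\eta=1/2$. There, $y_n=(p_n-\eta s_n)/\mu$ satisfies

$$y_{n+1}-2y_n+y_{n-1}=-\max(-1,\,5y_n/4).$$

This recurrence has the period-six solution $(36,96,36,-69,-104,-69)/70$, which avoids the corner of the maximum. Its monodromy matrix is

$$\begin{bmatrix}2&-1\\1&0\end{bmatrix}^3\begin{bmatrix}3/4&-1\\1&0\end{bmatrix}^3,$$

with determinant $1$ and trace $-3/16$.

The orbit therefore persists, with nonreal eigenvalues, for $\eta$ slightly below $1/2$. The determinant becomes $(\kappa/(\kappa+1/2-\eta))^3<1$, so the orbit is stable. It then persists for small $\mu>0$, and it is regular by (12).

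By Lemma 3, the converter has a stable period-six orbit in addition to its stable period-one orbit, although $m_a>3m_{\rm PD}$. □

## 5 Energy Analysis of the Constant-Slope Model

In this section all parameters are nominal. Consider bounded two-sided sequences $(p_n,s_n,T_n)$, with $T_n\ge1$, that satisfy (10) and (11) without error terms. Call cycle $n$ *tight* if (11) is an equality and $b_n\le1/2-\theta$. Call the sequence a *limit sequence* if every cycle with $T_n>1$ is tight.

**Theorem 2** *Let $\eta\le1/4$ and $\kappa>\eta/2$. A limit sequence is identically $(0,0,T_*)$ in each of the following cases:*

*(A) $\kappa\ge\eta$;*

*(B) $\kappa\le\eta$, $\mu\ge2$, and at least one of any two consecutive cycles is tight.*

### 5.1 The Energy Function

Let $\kappa'=\kappa-\eta/2>0$, and put

$$\xi_n=\mu+p_n/\kappa',\qquad \sigma_n=b_n/\kappa',\qquad \zeta_n=\xi_{n+1}-\eta\sigma_n.$$

Then (10) and (11) become

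$$\xi_{n+1}=\xi_n+T_n\sigma_n,\qquad r_n=\zeta_n^+,\qquad 2\kappa'(\sigma_{n-1}-\sigma_n)=r_{n-1}+r_n-2\mu,\tag{15}$$

with $r_n=\zeta_n$ in a tight cycle.

Let $h(\xi)=\xi^+-\log(1+\xi^+)$. This function is convex. Its derivative $h'(\xi)=\xi^+/(1+\xi^+)$ is 1-Lipschitz and is concave on $[0,\infty)$. Define

$$V_n=\frac{s_n^2}{2\kappa'T_*}+h(\xi_n)-h(\mu)-h'(\mu)(\xi_n-\mu).$$

Then $V_n\ge0$, with equality only if $p_n=s_n=0$.

By (10), the quantity $s_n^2/2-\mu p_n$ falls by $T_*r_nb_n$ in cycle $n$. Since $h'(\mu)=\mu/T_*$ and $h'(\zeta_n)=r_n/T_n$, the energy drop is

$$\Delta_n:=V_n-V_{n+1}=r_n\sigma_n-h(\xi_{n+1})+h(\xi_n)=\int_{\xi_n}^{\xi_{n+1}}\big(h'(\zeta_n)-h'(\xi)\big)\,d\xi.\tag{16}$$

If $\eta\le0$, then $\zeta_n$ lies at or beyond $\xi_{n+1}$ in the direction of motion, so $\Delta_n\ge0$. For $\eta>0$, the drop can be negative.

**Lemma 4** *Let $0<\eta\le1/4$. Omit the index $n$ from $\Delta,\sigma,\zeta,r,T$.*

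*(a) If $\sigma\ge0$ and $\xi_n\ge0$, then $\Delta\ge\sigma^2/4$.*

*(b) If $\sigma\le0$ and $\zeta\ge0$, then $\Delta\ge2h(|\sigma|/4)$.*

*(c) If $\sigma\le0$ and $\zeta\le0$, then $\Delta=h(\xi_n)$.*

*(d) If $\sigma>0$ and $\xi_n<0$, then $\Delta\ge-h(\xi_{n+1}-2r)$.*

*Proof:* In (a) and (b), split the integral (16) at $\zeta=r$. In (a), this gives

$$\Delta=\int_0^{(T-\eta)\sigma}\frac{t\,dt}{T(T-t)}-\int_0^{\eta\sigma}\frac{t\,dt}{T(T+t)}\ge\frac{(T-\eta)^2-\eta^2}{2T^2}\,\sigma^2\ge\frac{\sigma^2}4.$$

In (b), use $h'(r)-h'(r-t)\le h'(t)$ for $t\ge0$, and then the convexity of $h$:

$$\Delta\ge\int_0^{(T-\eta)|\sigma|}\frac{t\,dt}{T(T+t)}-h(\eta|\sigma|)\ge h(3|\sigma|/4)-h(|\sigma|/4)\ge2h(|\sigma|/4).$$

In (c), $r=0$ and $\xi_{n+1}\le0$, so (16) gives the claim.

In (d), equality holds if $r=0$. Otherwise $\xi_{n+1}=r+\eta\sigma$. If $r\le\eta\sigma$, the claim follows from

$$h(\eta\sigma+r)-h(\eta\sigma-r)\le2\eta\sigma r\le r\sigma.$$

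If $r>\eta\sigma$, concavity of $h'$ gives $h(\xi_{n+1})\le\xi_{n+1}h'(\xi_{n+1}/2)\le T\sigma h'(r)=r\sigma$, so $\Delta\ge0$. □

### 5.2 Compensation of an Energy Rise

**Lemma 5** *Suppose $\Delta_0<0$. In case (A) of Theorem 2, $\Delta_1,\Delta_2\ge0$ and $\Delta_0+\Delta_1+\Delta_2>0$. In case (B), $\Delta_{-1}+\Delta_0>0$.*

*Proof:* Necessarily $\eta>0$ and Lemma 4(d) applies. So $\sigma_0>0$, $\xi_0<0$, and $e:=\xi_1-2r_0$ satisfies

$$0<e\le\eta\sigma_0-r_0,\qquad \Delta_0\ge-h(e).\tag{17}$$

**Case (A).** Here $\rho:=\eta/(2\kappa')\le1$, which is where the doubled ramp is used. Applying the last equation of (15) to (17) twice gives

$$e\le\eta\sigma_1+\rho(r_1-2\mu)=\eta(2\sigma_1-\sigma_2)-\rho r_2.\tag{18}$$

In particular $e<\eta\sigma_1+r_1$. If $r_1=0$, then $\sigma_1>0$ and $\zeta_1=\xi_1+(1-\eta)\sigma_1>0$, contrary to $r_1=\zeta_1^+$. So $r_1>0$ and $\xi_2=\eta\sigma_1+r_1>e$. Since $\xi_1,\xi_2>0$, Lemma 4 gives $\Delta_1,\Delta_2\ge0$.

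If $r_2=0$, then $\sigma_2<0$ and $\Delta_2=h(\xi_2)>h(e)$.

If $r_2>0$, let $a=\sigma_1^+/2$ and $a'=\sigma_2^-/4$. Then $e<a+a'$ by (18). Since $0\le h''\le1$, one has $(h')^2/2\le h$. Therefore

$$h(e)<h(a+a')\le h(a')+ah'(a')+\frac{a^2}2\le2h(a')+a^2\le\Delta_2+\Delta_1.$$

**Case (B).** By (17), $r_0<\eta\sigma_0$ and $e\le\xi_1\le2\eta\sigma_0\le\sigma_0/2$. Hence $-\xi_0=T_0\sigma_0-\xi_1\ge e$.

If cycle $-1$ is tight, then $\xi_0=r_{-1}+\eta\sigma_{-1}$. So $\sigma_{-1}<0$ and $|\sigma_{-1}|/4\ge-\xi_0\ge e$. Lemma 4(b) gives $\Delta_{-1}\ge2h(e)$.

Otherwise $r_{-1}=0$ and cycle $0$ is tight, so $b_0\le1/2$. Also $r_0<1/2$, because $r_0\sigma_0<h(\xi_1)\le\sigma_0/2$. Therefore

$$b_{-1}=b_0+r_0/2-\mu\le-5/4,\qquad p_1-p_{-1}=b_{-1}+T_0b_0<0.$$

Thus $\xi_{-1}>\xi_1\ge e$, and Lemma 4(c) gives $\Delta_{-1}>h(e)$. □

*Proof of Theorem 2:* To each $n$ with $\Delta_n<0$, attach the block of cycles $\{n,n+1,n+2\}$ in case (A), or $\{n-1,n\}$ in case (B). By Lemma 5, the blocks are disjoint and $V$ strictly falls across each of them. Call an index $n$ *outer* if cycles $n-1$ and $n$ are not in a common block. This is a closed condition on the sequence, and $V$ is nonincreasing along the outer indices.

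The sequences in question with a given bound form a compact, shift-invariant set in the product topology. Among those for which $0$ is outer, choose one that maximizes $V_0$. By maximality, it has no block before $0$, and $\Delta_n=0$ for all $n<0$.

Suppose $\xi_n\le0$ for all $n\le-2$. For $n\le-3$, (16) then gives $r_n\sigma_n=0$, and (15) gives $r_n=0$. So $s_{n+1}=s_n+\mu$ for these $n$, which contradicts boundedness. Hence $\xi_n>0$ for some $n\le-2$.

If $\xi_n>0$ and $\sigma_n\ne0$, then $\Delta_n>0$. This follows from Lemma 4, or directly from (16) when $\eta\le0$. By induction, $\sigma_{-2}=\sigma_{-1}=0$ and $\xi_0>0$. Now (15) gives $r_{-2}=r_{-1}=\xi_0=\mu$, so $p_0=s_0=0$.

The maximum of $V_0$ is thus zero. It follows that no sequence has a block and that $V_n=0$ for all $n$. □

## 6 Global Stability Above Twice the PDB Ramp

Lemma 1 makes $x$ small, but $x$ may still be much larger than the ripple. The next lemma covers this intermediate range.

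**Lemma 6** *If the nominal data have $\kappa>\eta$, then for small ripple every solution eventually satisfies $|p_n|+|s_n|+T_n=O(1)$.*

*Proof:* Let $M=1+\limsup|s_n|$. Discard an initial segment so that the solution is small and $|s_n|\le M$.

**Rough bounds.** By (10), $T_n=O(M)$, and then $\dot p,\dot z,\dot Y=O(M)$. By (11), $p_n\le O(M)$ for all $n$. If cycle $n$ is free, then

$$|p_n|+|p_{n+1}|=O(M),\qquad s_{n+1}\le O(1).\tag{19}$$

The first bound uses $Y(t_n+1)>0$ and equality in (11). The second uses (10) and (13).

In a saturated cycle, $s$ rises by $\mu+o(1)$. So every run has length $O(M)$, and $p(t)=O(M^2)$ after the first free cycle. It remains to bound $M$. Suppose that $M\to\infty$ along a sequence of converters. By (8), $\varepsilon M=o(1)$.

**Energy balance.** Let $E=\dot p^2/2-(\mu+w)p$ and $E_n=E(a_n)$. By (9),

$$\dot E=-T_*(1-1/T_n)\dot p-\varepsilon\dot p\dot z-\dot wp.$$

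With (8) and $\dot z=\dot p+O(1)$, this gives

$$E_n-E_{n+1}=J_n+\varepsilon\int_{a_n}^{a_{n+1}}\big(\dot p^2+o(M^2)\big)\,dt,\qquad J_n=T_*\Big(1-\frac1{T_n}\Big)(p_{n+1}-p_n).\tag{20}$$

Here $J_n=0$ in a saturated cycle and $J_n=O(M)$ in a free one. Thus $E_{n+1}-E_n=o(M^2)$.

Consider a free cycle with $E_n\ge M^2/5$. By (19), $|s_n|\ge M/2$ and $s_{n+1}=-(1+o(1))|s_n|$. Call the cycle *long* if $s_n>0$ and *short* if $s_n<0$.

A long cycle has $T_n=(2+o(1))s_n$. Its predecessor is saturated by (19). So (11) gives $p_n\le\eta s_n+O(1)$ and $p_{n+1}=(2\kappa-\eta+o(1))s_n$. Hence

$$J_n\ge T_*(2\kappa-2\eta+o(1))s_n\ge cM.$$

A short cycle has $T_n=o(M)$, and (10) and (11) give

$$(1+o(1))T_n|s_n|=p_n-p_{n+1}\le\kappa T_{n-1}+o(M).$$

If $E_n\ge M^2/4$, its predecessor must therefore be long, and $T_n\le2\kappa+o(1)$. Then $J_n\ge-T_*(2\kappa-1+o(1))s_{n-1}$, and

$$J_{n-1}+J_n\ge T_*(1-2\eta+o(1))s_{n-1}\ge cM.$$

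**Conclusion.** Take any stretch of cycles with $E_n\ge M^2/4$, and cut it at the start of each long cycle. Each piece contains at most two free cycles. It lasts $O(M)$, and $E$ varies by $o(M^2)$ on it.

On a piece that starts with a long cycle, $\sum J_n\ge cM$ and $\int\dot p^2\ge cM^3$. By (20), $E$ falls by at least $cM$ on that piece.

Consequently no stretch is infinite, and eventually $E_n\le M^2/4+o(M^2)$. But $E_n\ge s_n^2/2-O(M)$ and $\limsup|s_n|=M-1$, a contradiction. □

*Proof of Theorem 1(i):* By (14) and Lemma 3, the period-one orbit is exponentially stable and attracts a fixed neighborhood in $(Z,\psi)$. Suppose that a sequence of converters tending to the nominal data has solutions that never enter this neighborhood. Eventually $\psi=O(\delta)$, so $|p_n|+|s_n|\ge c$ for all large $n$.

Shift sufficiently late indices to $0$. By Lemmas 2 and 6, a subsequence converges at every index to a limit sequence with $(p_0,s_0)\ne0$. This contradicts Theorem 2(A). □

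## 7 Almost Global Stability Above the PDB Ramp

In view of part (i), it suffices to treat nominal data with $\eta/2<\kappa\le\eta\le1/4$ and $\mu\ge2$. Then

$$0\le\theta<\kappa\le1/4,\qquad \theta<1/8.$$

All solutions in this section are small.

### 7.1 Burst Lengths Cannot Grow

Consider a run of length $j$ that follows a free cycle of length $1+r$. Let $m$ be the mean of $\dot p$ over the run. By (9), and by (11) at its two ends,

$$s_{\rm start}=m-\frac{j\mu}2+o(j),\qquad s_{\rm end}=m+\frac{j\mu}2+o(j),\qquad m\le\eta\mu-\frac{\kappa r}j+o(1).\tag{21}$$

Similarly, (11) at the two ends of a free cycle $n$ gives

$$T_nb_n\ge-\theta u_n-\kappa u_{n-1}+o(T_n),\tag{22}$$

with equality if cycle $n-1$ is free.

If the free cycle follows a run of length $j$, then (22), (10) and (21) give

$$b_n\ge-\theta+o(1),\qquad T_n\le j\mu+O(1)+o(j).\tag{23}$$

If it follows another free cycle, then (10), (13) and (22) give

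$$(u_{n-1}+u_n)/2\le\kappa T_{n-1}+O(1)+o(T_{n-1}+T_n).$$

Since $\kappa\le1/4+o(1)$, in that case

$$T_{n-1}+T_n=O(1).\tag{24}$$

**Lemma 7** *For small ripple, apart from the first two runs of a small solution, each run of length $j'\ge2$ is separated by exactly one free cycle from the previous run, and that run has length $j\ge j'$.*

*Proof:* **Only one free cycle.** Suppose that, along a sequence of converters, two free cycles $n-1,n$ precede the run. By (24), all quantities involved, including $j'$, are bounded. Pass to a limit, so that the error terms vanish and the parameters are nominal.

Let $S=-s_{n+1}$. By (21),

$$S\ge j'\mu/2-\eta\mu+\kappa r_n/j'\ge3\mu/4.\tag{25}$$

Using (10), the equality (22) can be written as

$$(T_n/2-\theta)S=(T_n/2+\theta-2\kappa)s_n+2\kappa b_{n-1}.$$

The coefficient of $s_n$ lies between $0$ and $T_n/2-\theta$, and $b_{n-1}\le1/2-\theta$. Since $S>2\kappa$, it follows that $s_n\ge S-2\kappa$.

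Also $s_n=b_{n-1}-u_{n-1}/2\le(1+\mu)/2-\theta$ and $2\kappa\le1/2-2\theta$. Since $\mu\ge2$, these give

$$S\le1+\mu/2-3\theta\le(1-\theta)\mu.$$

On the other hand, $r_n=s_n+S+\mu\ge5\mu/2-1/2>2\mu$. So (25) gives $S>(1-\theta)\mu$ if $j'=2$, and $S\ge5\mu/4$ if $j'\ge3$. Both are contradictions.

**Comparison of the lengths.** Let the free cycle have length $T=1+r$ and mean slope $b$. Let $m$ and $m'$ be the mean slopes of the runs before and after it. By (10), (21) and (23),

$$r\ge j'\mu+(\mu-2\eta\mu-2\theta)+o(T+j').$$

The term in parentheses is positive. Hence

$$r\ge j'\mu(1+o(1)),\qquad m'\le\theta\mu+o(1).\tag{26}$$

Suppose $j'>j$. By (23) and (26), $j'-j$ and $T-j\mu$ are $O(1)+o(j)$. By (13) and (23), so is $b$. To the same accuracy, $\dot z$ is therefore piecewise linear over the three intervals, with the values $(-1,1,-1,1)\,j\mu/2$ at the four endpoints.

Let $\phi$ be piecewise linear with the values $0,1,-1,0$ at those endpoints. Then $\int\phi\dot z\ge cj^2-O(j)$. Multiply (9) by $\phi$ and integrate by parts. With $w_0$ the initial value of $w$, this gives

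$$\frac{(\mu+w_0)(j'-j)}2=m+m'-2b+\int\phi\,(w-w_0)-\varepsilon\int\phi\dot z.$$

By (8), the last two terms total at most $\varepsilon(o(j^2)-cj^2+O(j))\le O(\varepsilon)$. Using (21), (23) and (26),

$$\mu/2\le(\eta+\theta)\mu+2\theta+o(1).$$

The nominal value of the right side is less than $3\mu/8+1/4\le\mu/2$, a contradiction. □

### 7.2 Persistent Bursting Has Measure Zero

For $j\ge2$, consider small solutions that forever alternate single free cycles with runs of length $j$. Let $\Lambda_j$ be the set of their states at the ends of the free cycles.

**Lemma 8** *For small ripple, all the sets $\Lambda_j$ have measure zero.*

*Proof:* By (23) and (26), the free cycles satisfy $cj\le T-1\le O(j)$. By (8) and (21), $j\ell=o(1)$.

Use the coordinates $(Y,\dot z,\psi)$, and write $(\hat Y,\hat s,\hat\psi)$ for the difference of two points of $\Lambda_j$. Suppose this difference is nonzero and lies in the cone

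$$|\hat Y|\le|\hat s|,\qquad Kj\|\hat\psi\|\le|\hat s|,\tag{27}$$

where $K$ is a large constant. Let $\nu$ stand for any quantity of size $O(1/K)+o(1)$.

Order the two solutions so that their next free cycles have lengths $T$ and $T+\hat T$, with $\hat T\ge0$. Their inputs agree for the time $j+T$. During that time $\dot{\hat x}=\ell A\hat x$, so

$$\|\hat x\|=O\big(\ell+1/(Kj)\big)|\hat s|=\nu|\hat s|/j.$$

The quantities $\ddot{\hat z}$, $\dot{\hat Y}-\dot{\hat z}$ and $\dot{\hat\psi}/\ell$ are all $O(\|\hat x\|)$. Integrate them, and then follow the second solution for the extra time $\hat T$, using (12). The differences at the starts of the next runs satisfy

$$\beta\hat T=\hat Y+(j+T+\nu j)\hat s,\qquad \hat s'=(1+\nu)\hat s-(1+o(1))\hat T,$$

$$\hat Y'=\kappa\hat T,\qquad \hat\psi'=\hat\psi+O(\ell)(|\hat s|+|\hat T|).$$

Here $\beta=T/2-\theta-b+o(j)$, where $b$ is the mean slope in the free cycle of the second solution. By (13) and (23),

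$$(T-1)/2+o(j)\le\beta\le T/2+o(j).$$

Since $j-1\ge j/2$, it follows that $2+c\le\hat T/\hat s\le O(1)$, with $c$ independent of $j$ and of large $K$. Fix $K$ large, and then take the ripple small. Then

$$|\hat s'|\ge(1+c/2)|\hat s|,\qquad |\hat Y'|\le3\kappa|\hat s'|\le|\hat s'|,\qquad Kj\|\hat\psi'\|\le(1+o(1))|\hat s|\le|\hat s'|.$$

The difference thus stays in the cone and grows geometrically, which is impossible for bounded solutions.

So no two distinct points of $\Lambda_j$ satisfy (27). On $\Lambda_j$, the coordinate $\dot z$ is therefore a Lipschitz function of $(Y,\psi)$, and $\Lambda_j$ has measure zero. □

*Proof of Theorem 1(ii):* Suppose first that a solution has infinitely many runs of length at least two. By Lemma 7, its runs are eventually separated by single free cycles and have nonincreasing lengths. It therefore enters some $\Lambda_j$.

Given the state at the end of a cycle, the cycle length is either $1$ or $Y/\kappa$. In each case, the state at the start of the cycle is a smooth function of the state at the end. So preimages of null sets under the cycle map are null. By Lemma 8, the initial states of these solutions form a null set.

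Every other solution eventually has no two consecutive saturated cycles. By (23) and (24), $T_n=O(1)$. By (13) and (22), $b_n=O(1)$ in the free cycles. Every late index is an endpoint of a free cycle, so (10) and (11) give $p_n,s_n=O(1)$.

The compactness argument at the end of Section 6 now applies, with Theorem 2(B) in place of Theorem 2(A). For small ripple, all these solutions converge to the period-one orbit. □

## 8 Conclusion

Large-signal boundary conditions are derived for V-COTC buck converters of any order, in the small-ripple regime and under a Popov inequality that strictly passive loads satisfy. When $m_{\rm PD}>0$, an orbit of $k$-pulse bursts exists for $m_a<2(1-1/k)m_{\rm PD}$. The PDB boundary is the member $k=2$ of this family.

For $\eta\le1/4$, the limit $2m_{\rm PD}$ of the family is the boundary of global stability. If in addition $T_*\ge3$, the PDB boundary is the boundary of almost global stability.

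Three questions are left open: an explicit bound on the admissible ripple, almost global stability between the two boundaries when $T_*<3$, and the largest constant that can replace $1/4$ in Theorem 1(i). Example 2 shows that this constant is less than $1/2$.
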